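# A Short Analysis of Uniform Sampling for Metric Clustering

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Czumaj and Sohler showed that an $\alpha$-approximate $k$-median of a small uniform sample has average cost at most $2(\alpha+\beta)$ times the optimum, plus $\epsilon$, on the whole metric space. By a much longer argument they obtained the same guarantee for balanced $k$-median. We give one short proof for both problems. Two random variables with exponential moment at most one are combined so that the cost on the sample cancels, and Markov's inequality is applied once. No case analysis or external concentration bound is needed, and the sample sizes improve. For balanced $k$-median in a space of diameter $\Delta$, with the other parameters fixed, the size drops from $\widetilde O(k^3\Delta^2/\epsilon^2)$ to $\widetilde O(k\Delta/\epsilon)$.

*Keywords: clustering; $k$-median; balanced $k$-median; random sampling; sample compression*

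## 1. INTRODUCTION

When a data set is too large to read, a natural way to cluster it is to cluster a random sample and keep the centers. This paper gives a short proof that this works.

Let $(V,\mu)$ be a metric space with $n$ points and diameter at most $\Delta$. The *$k$-median problem* asks for a set $C\subseteq V$ of $k$ centers minimizing $\sum_{v\in V}\mu(v,C)$. In the *$k$-means problem* the distances are squared. The *balanced $k$-median problem* asks for centers $c_1,\dots,c_k$ and a partition $V_1,\dots,V_k$ of $V$ minimizing $\sum_i|V_i|\sum_{v\in V_i}\mu(v,c_i)$. In *min-sum $k$-clustering* the partition should minimize $\sum_i\sum_{u,v\in V_i}\mu(u,v)$.

For each problem we ask how many samples suffice for an $\alpha$-approximate solution of the sample to be good for $V$ with probability $1-\delta$.

### 1.1. Previous Research

**1.1.1. $k$-Median and $k$-Means.** Mishra, Oblinger, and Pitt [11] gave a sample size for $k$-median that is quadratic in $\Delta/\epsilon$ and logarithmic in $n$. Czumaj and Sohler [3, Theorem 1] proved that, for $0<\beta\le1$ and a suitable constant $c$,

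$$s\ge\frac{c\alpha}{\beta}\left(k+\frac{\Delta}{\epsilon\beta}\left(\alpha\ln\frac1\delta+k\ln\frac{k\Delta\alpha}{\epsilon\beta^2}\right)\right)\tag{1}$$

samples give average cost at most $2(\alpha+\beta)$ times the optimum, plus $\epsilon$. They also extended this to $k$-means.

Ben-David [2] removed the dependence on $n$ by the sample compression method of Littlestone and Warmuth [10], in which a solution is named by the positions of a few sample points. His argument is short, but its additive deviation bounds need a sample quadratic in $\Delta/\epsilon$, so it does not give (1). Huang, Jiang, and Lou [8] obtained purely multiplicative guarantees when no optimal cluster is small.

**1.1.2. Min-Sum $k$-Clustering and Balanced $k$-Median.** These two objectives agree up to a factor of 2 [1, 6]. For balanced $k$-median, Czumaj and Sohler [3, Theorem 5] stated the guarantee above for $0<\beta<\alpha$ and

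$$s\ge\frac{c\Delta(k+\ln(1/\delta))}{\epsilon}\,\ln\left(\frac{\alpha k\Delta\ln(1/\delta)}{\beta\epsilon}\right)\left(\frac{\alpha^2}{\beta^2}+\frac{\Delta k^2}{\epsilon}\right).\tag{2}$$

(We read the logarithms in (2) as being at least 1.) The difficulty is that the cost of a set of centers is no longer a sum over the points.

Prabhu, Schwiegelshohn, Shyam, and Waingarten [12] recently overcame the same difficulty for capacitated coresets, built by nonuniform sampling, by passing to the dual of the assignment problem. For min-sum clustering, Karthik et al. [9] gave an approximation scheme running in time $n^{1+o(1)}$ for fixed $k$ and accuracy.

### 1.2. New Contribution

We reprove the two principal results of [3], its Theorems 1 and 5, under one condition. Throughout, $\alpha\ge1$, $0<\beta\le\alpha$, $0<\delta<1$, and $0<\epsilon\le\Delta$. (For larger $\epsilon$ both guarantees are trivial.) The condition is

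$$s\ge600\,\rho\left(\alpha\ln\frac1\delta+k\ln(e\rho)\right),\qquad\text{where }\rho=\frac{\alpha\Delta}{\beta\epsilon}\ge1.\tag{3}$$

**1.2.1. $k$-Median and $k$-Means.** For $\beta\le1$, the right side of (1) is at least $c\,(\rho\alpha\ln(1/\delta)+k(1+\rho\ln\rho))$. Since $\rho\le1+\rho\ln\rho$, condition (1) with $c=1200$ implies (3). So our Theorem 1 contains [3, Theorem 1] in its whole range. It also saves a factor $1/\beta$ and removes $k$ from the logarithm.

The proof in [3] divides the solutions into good and bad ones and conditions on each bad one lying in the sample. It arrives at sample sizes that depend on the unknown optimum, and removes this dependence by a case analysis. None of these steps occurs here. Metric $k$-means follows by changing one constant. We do not treat the Euclidean variants.

**1.2.2. Min-Sum $k$-Clustering and Balanced $k$-Median.** We reuse the $k$-median proof, and two short lemmas replace the thirteen statements 5.2–5.14 of [3]. For $\beta\le1$, condition (2) with a large $c$ implies (3). For $\beta>1$ it does so together with the hypothesis $s\ge c\alpha^2\Delta k\ln(3k/\delta)/(\beta\epsilon)$ of [3, Corollary 5.3]. The proof in [3] uses that corollary, but the theorem omits its hypothesis. Appendix A shows that (2) alone is insufficient for large $\beta$, so a correction of this kind is necessary.

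### 1.3. High Level Description of the Proof

We analyze the scheme of [3, 11].

> **Sampling scheme** $(V,\mathbb A,s)$
>
> Draw $S=(x_1,\dots,x_s)$ from $V$ independently and uniformly.
> Run the $\alpha$-approximation algorithm $\mathbb A$ on the multiset $S$ and output its centers $C^*$.

The proof has three steps.

(i) A variable $Z_1$ measures how much the sample overestimates the cost of an optimal solution. It satisfies $\mathbf E[e^{Z_1}]\le1$.

(ii) A variable $Z_2$ measures how much the sample underestimates the cost of $C^*$, less a charge for naming $C^*$. It satisfies $\mathbf E[e^{Z_2}]\le1$.

(iii) In a suitable convex combination of $Z_1$ and $Z_2$, the guarantee of $\mathbb A$ eliminates the sample costs. Markov's inequality then gives the theorem.

The individual tools are known. The rules for exponential moments are those of exponential stochastic inequalities [5], and Lemma 2.2 is the usual first step of a Chernoff bound. Lemma 2.3 is a multiplicative form of the compression argument of [2, 10]. Moving the optimal centers into the sample is as in [3, 11]. In Section 4, the averaging over matchings is Hoeffding's [7], the dual function is the one used in [12], and capacities are relaxed to absorb sampling error, as in [4]. Our contribution is the way these are combined. In particular, we relax the capacities by exactly the factor lost in step (ii), which makes the dual prices cancel.

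## 2. ANALYSIS OF THE $k$-MEDIAN PROBLEM

For a function $g$ on $V$, write $g(V)=\frac1n\sum_{v\in V}g(v)$ and $g(S)=\frac1s\sum_{j=1}^sg(x_j)$. Let $\mathrm{cost}_{\rm avg}(V,C)$ and $\mathrm{cost}_{\rm avg}(S,C)$ be these averages for $g=\mu(\cdot,C)$. Let $\mathrm{med}_{\rm avg}(V,k)$ be the minimum of $\mathrm{cost}_{\rm avg}(V,C)$ over sets of $k$ centers, attained at $C_{\rm opt}$.

**Theorem 1.** *Let $\mathbb A$ be an $\alpha$-approximation algorithm for metric $k$-median, and let $s$ satisfy (3). With probability at least $1-\delta$,*

$$\mathrm{cost}_{\rm avg}(V,C^*)\le2(\alpha+\beta)\,\mathrm{med}_{\rm avg}(V,k)+\epsilon.$$

In all proofs we rescale $\mu$ and $\epsilon$ so that $\Delta=1$. We list the output as $C^*=(x_{j_1},\dots,x_{j_k})$ with $j_1\le\dots\le j_k$, repeating a center if fewer than $k$ are used. Put

$$t=\frac{\beta}{5\alpha}\le\frac15,\qquad K=k+\ln\binom{s+k}{k},\qquad\eta=\frac{K+\alpha\ln(1/\delta)}{ts}.$$

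These parameters satisfy

$$\frac{1+t}{(1-t)^2}\le1+\frac\beta\alpha\qquad\text{and}\qquad\eta\le\frac{\epsilon}{10}.\tag{4}$$

The first inequality holds because $(1+5t)(1-t)^2-(1+t)=t(2-9t+5t^2)>0$. For the second, $\binom{s+k}{k}\le(2es/k)^k$ gives $K/s\le(3+\ln z)/z$ with $z=s/k$. This bound decreases in $z$, and at $z=600\rho\ln(e\rho)$ its numerator is at most $10\ln(e\rho)$. Hence $K/s\le1/(60\rho)$. Finally, $\alpha\ln(1/\delta)/s\le1/(600\rho)$ and $1/t=5\rho\epsilon$.

**Definition 2.1 (Light variables).** A random variable $Z$ is *light* if $\mathbf E[e^Z]\le1$.

Since the exponential is convex, a convex combination of light variables is light, whether or not they are independent. So if $Z_1,Z_2$ are light and $a\ge0$, Markov's inequality for $e^{(aZ_1+Z_2)/(a+1)}$ gives

$$\mathbf{Pr}\big[aZ_1+Z_2\le(a+1)\ln(1/\delta)\big]\ge1-\delta.\tag{5}$$

**Lemma 2.2.** *If $X_1,\dots,X_r\in[0,1]$ are independent with mean $p$, then $t\sum_j(X_j-(1+t)p)$ and $t\sum_j((1-t)p-X_j)$ are light.*

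*Proof.* We have $e^z\le1+z+z^2$ for $|z|\le1$, and $X_j^2\le X_j$. Thus $\mathbf E[e^{\pm tX_j}]\le1+(\pm t+t^2)p\le e^{(\pm t+t^2)p}$. Multiply over $j$. ∎

The next lemma lets the summands depend on $C^*$. It also allows a label $w$, which is needed only in Section 4.

**Lemma 2.3.** *Let $W$ be a finite set. Before sampling, fix a function $g_{C,w}:V\to[0,1]$ for each $C\in V^k$ and $w\in W$. Let $w^*\in W$ be chosen in any way after sampling, and put $g=g_{C^*,w^*}$. Then the following variable is light:*

$$ts\big((1-t)g(V)-g(S)\big)-K-\ln|W|.$$

*Proof.* Fix $w\in W$ and positions $J=(j_1\le\dots\le j_k)$. Let $f=g_{(x_{j_1},\dots,x_{j_k}),w}$ and

$$Z_{J,w}=\sum_{j=1}^st\big((1-t)f(V)-f(x_j)\big).$$

Condition on the points at the positions in $J$. This fixes $f$ and leaves the other points independent and uniform. The at most $k$ terms with $j\in J$ are each at most 1, and the sum of the others is light by Lemma 2.2. So $\mathbf E[e^{Z_{J,w}}]\le e^k$.

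There are at most $\binom{s+k}{k}$ choices of $J$, and hence $\mathbf E\big[\sum_{J,w}e^{Z_{J,w}}\big]\le e^K|W|$. The lemma follows because $ts((1-t)g(V)-g(S))$ always equals one of the $Z_{J,w}$. ∎

*Proof of Theorem 1.* Let $m=\mathrm{med}_{\rm avg}(V,k)$ and $Y=\mathrm{cost}_{\rm avg}(S,C_{\rm opt})$. Replace each $o\in C_{\rm opt}$ by a nearest sample point $o'$. Every $x\in S$ satisfies $\mu(x,o')\le\mu(x,o)+\mu(o,o')\le2\mu(x,o)$. So the sample has a solution of average cost at most $2Y$, and

$$\mathrm{cost}_{\rm avg}(S,C^*)\le2\alpha Y.\tag{6}$$

By Lemma 2.2, and by Lemma 2.3 with $|W|=1$ and $g_C=\mu(\cdot,C)$, the variables

$$Z_1=ts\big(Y-(1+t)m\big),\qquad Z_2=ts\big((1-t)\,\mathrm{cost}_{\rm avg}(V,C^*)-\mathrm{cost}_{\rm avg}(S,C^*)\big)-K$$

are light. By (6),

$$2\alpha Z_1+Z_2\ge ts\big((1-t)\,\mathrm{cost}_{\rm avg}(V,C^*)-2\alpha(1+t)m\big)-K.$$

By (5), with probability at least $1-\delta$ the left side is at most $3\alpha\ln(1/\delta)$. In that event

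$$(1-t)\,\mathrm{cost}_{\rm avg}(V,C^*)\le2\alpha(1+t)m+3\eta.$$

Divide by $1-t$ and apply (4). ∎

## 3. EXTENSION TO $k$-MEANS CLUSTERING

Let $\mathrm{mean}_{\rm avg}(V,k)$ be the optimal $k$-means cost divided by $n$.

**Theorem 2.** *Let $\mathbb A$ be an $\alpha$-approximation algorithm for metric $k$-means. Let $0<\epsilon\le\Delta^2$, and let $s$ satisfy (3) with $\Delta^2$ in place of $\Delta$. With probability at least $1-\delta$,*

$$\frac1n\sum_{v\in V}\mu(v,C^*)^2\le4(\alpha+\beta)\,\mathrm{mean}_{\rm avg}(V,k)+\epsilon.$$

*Proof.* Repeat the last proof with squared distances. The factor 2 in (6) becomes 4, so we apply (5) with $a=4\alpha$. The final right side becomes $4\alpha(1+t)m+5\eta$, and (4) applies as before. ∎

## 4. BALANCED $k$-MEDIAN AND MIN-SUM $k$-CLUSTERING

The *average cost* of a balanced $k$-median solution is its cost divided by the square of the number of points. Let $\mathrm{med}^b_{\rm avg}(V,k)$ be the optimal average cost. One may or may not require each center to lie in its own cluster, and we treat both variants together.

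In the sample, copies of a point count separately. Centers repeated only to fill the list $C^*$ have empty clusters. As in [3, Section 5.5], we assume $s\le n$, since otherwise $\mathbb A$ is run on $V$ itself.

### 4.1. The Sampling Theorem

**Theorem 3.** *Let $\mathbb A$ be an $\alpha$-approximation algorithm for either variant of metric balanced $k$-median, and let $s\le n$ satisfy (3). With probability at least $1-\delta$, there is a partition of $V$ whose average cost with centers $C^*$ is at most*

$$2(\alpha+\beta)\,\mathrm{med}^b_{\rm avg}(V,k)+\epsilon.$$

*It can be computed from the output of $\mathbb A$ in expected time $O(nk)+\widetilde O(k^{2.5}\sqrt n)$.*

Write $m=\mathrm{med}^b_{\rm avg}(V,k)$. Let $S_1,\dots,S_k$ be the clusters returned by $\mathbb A$, let $\Psi$ be the average cost of this solution of $S$, and put $w^*_i=|S_i|/s$. The next two subsections supply the variables $Z_1$ and $Z_2$.

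### 4.2. A Good Solution for the Sample

Fix an optimal solution for $V$. Let $h(u,v)=\mu(u,v)$ if $u$ and $v$ lie in the same optimal cluster, and $h(u,v)=0$ otherwise. Put

$$Y=\frac1{s(s-1)}\sum_{j\ne l}h(x_j,x_l),\qquad r=\lfloor s/2\rfloor.$$

**Lemma 4.1.** *We have $\Psi\le\alpha Y$, and $Z_1=tr\,(Y-2(1+t)m)$ is light.*

*Proof.* Split $S$ according to the optimal clusters. For a nonempty part $T$, the mean of $|T|\sum_{x\in T}\mu(x,c)$ over centers $c\in T$ is $\sum_{x,c\in T}\mu(x,c)$. Choosing the best center in each part therefore costs at most $s(s-1)Y$ in total. Hence $\Psi\le\alpha Y$.

By the triangle inequality through the optimal centers, the mean of $h$ on $V\times V$ is at most $2m$. For a set $M$ of $r$ disjoint pairs of positions, let $Y_M$ be the average of $h(x_j,x_l)$ over $\{j,l\}\in M$. These $r$ terms are independent, so $tr\,(Y_M-2(1+t)m)$ is light by Lemma 2.2. By symmetry, $Y$ is the average of all the $Y_M$. Thus $Z_1$ is a convex combination of light variables. ∎

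### 4.3. From the Sample to a Partition of $V$

For $C=(c_1,\dots,c_k)\in V^k$ and a probability vector $w$, consider the following assignment problem.

> $P(C,w)$: Find a partition $V_1,\dots,V_k$ of $V$ minimizing $\sum_iw_i\sum_{v\in V_i}\mu(v,c_i)$, subject to $|V_i|\le b_i:=\lceil nw_i/(1-t)\rceil$.

This is a transportation problem with integer capacities, and it is feasible because $\sum_ib_i>n$. Its linear relaxation therefore has an integral optimum. By complementary slackness (see [13] for both facts), there are prices $y_1,\dots,y_k\ge0$ such that in every optimal partition

(a) each point $v$ lies in a cluster $i$ that minimizes $w_i\mu(v,c_i)+y_i$, and

(b) $y_i=0$ whenever $|V_i|<b_i$.

Fix such prices for each pair $(C,w)$, without reference to the sample, and define

$$g_{C,w}(v)=\min_i\big(w_i\mu(v,c_i)+y_i\big).$$

Since $\sum_ib_i>n$, some price is zero by (b). Hence $0\le g_{C,w}\le1$.

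To cluster $V$, we solve $P(C^*,w^*)$ and then move each center $c_i$ with $w_i^*>0$ into its own cluster. Let $\Phi$ be the average cost of the result.

**Lemma 4.2.** *For every sample, the function $g=g_{C^*,w^*}$ satisfies*

$$(1-t)g(V)-g(S)\ge(1-t)^2(\Phi-2/n)-\Psi.$$

*Proof.* Write $w=w^*$. Let $V_1,\dots,V_k$ be the partition before the centers are moved, and put $D_i=\frac1n\sum_{v\in V_i}\mu(v,c_i)$. By (a) and (b),

$$g(V)=\sum_iw_iD_i+\sum_i\frac{b_i}{n}\,y_i\ge\sum_iw_iD_i+\frac1{1-t}\sum_iw_iy_i.$$

On $S_i$ we bound the minimum defining $g$ by its $i$th term, which gives

$$g(S)\le\frac1s\sum_i\sum_{x\in S_i}\big(w_i\mu(x,c_i)+y_i\big)=\Psi+\sum_iw_iy_i.$$

The prices cancel, leaving $(1-t)g(V)-g(S)\ge(1-t)\sum_iw_iD_i-\Psi$.

Moving the centers adds at most one point to each cluster and increases no $D_i$. Since $\sum_iD_i\le1$,

$$\Phi\le\sum_i\frac{b_i+1}{n}D_i\le\frac1{1-t}\sum_iw_iD_i+\frac2n.$$

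The lemma follows from the last two inequalities. ∎

### 4.4. Concluding the Proof of Theorem 3

Let $W$ be the set of probability vectors of length $k$ whose entries are multiples of $1/s$. Then $|W|=\binom{s+k-1}{k-1}\le e^K$. By Lemmas 2.3 and 4.2, the variable

$$Z_2=ts\big((1-t)^2(\Phi-2/n)-\Psi\big)-2K$$

is light. Take $Z_1$ from Lemma 4.1 and apply (5) with $a=\alpha s/r\le3\alpha$. Since $\Psi\le\alpha Y$, with probability at least $1-\delta$ we get

$$(1-t)^2(\Phi-2/n)\le2\alpha(1+t)m+4\eta.$$

As $1/n\le1/s\le\eta$, it follows from (4) that

$$\Phi\le2(\alpha+\beta)m+9\eta\le2(\alpha+\beta)m+\epsilon.$$

For the running time we use, as [3] does, the algorithm of Tokuyama and Nakano [14]. It finds a minimum-cost assignment of $N$ items to $k$ classes of prescribed sizes in expected time $O(Nk)+\widetilde O(k^{2.5}\sqrt N)$. Adding $\sum_ib_i-n=O(n)$ dummy items of cost zero puts $P(C^*,w^*)$ in this form. ∎

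**Min-sum $k$-clustering.** The proof uses the guarantee of $\mathbb A$ only through $\Psi\le\alpha Y$. Suppose that $\mathbb A$ instead $\alpha$-approximates min-sum $k$-clustering. Its partition of $S$ then has min-sum cost at most $\alpha s(s-1)Y$, and choosing the best center in each cluster gives $\Psi\le\alpha Y$ as in Lemma 4.1. So Theorem 3 holds for this algorithm too. The corresponding statement [3, Theorem 6] has the factor $4(\alpha+\beta)$.

## APPENDIX A: CONDITION (2) FOR LARGE $\beta$

We show that (2) alone does not give the balanced $k$-median guarantee for all $\beta<\alpha$. Take $k=\Delta=1$, $\epsilon=1/4$, $\delta=1/25$, and $\beta=\alpha/2$. The right side of (2) is then a constant independent of $\alpha$. Let $s$ be any larger integer, and put $\alpha=s$ and $n=24s$.

Let one point $z$ be at distance 1 from all others, and let all remaining distances be $1/n$. Then $\mathrm{med}^b_{\rm avg}(V,1)\le2/n$, so the promised average cost is at most $6s/n+1/4=1/2$.

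The sample contains $z$ with probability at least $1-e^{-1/24}>\delta$. In that event, the center $z$ costs at most $s^2$ on $S$, while every other center costs at least $s$. An $\alpha$-approximation algorithm may therefore return $z$. Its average cost on $V$ is $1-1/n>1/2$.

## REFERENCES

[1] Y. Bartal, M. Charikar, and D. Raz, Approximating min-sum $k$-clustering in metric spaces. In Proceedings of the 33rd ACM Symposium on Theory of Computing (STOC), 2001, pp. 11–20.

[2] S. Ben-David, A framework for statistical clustering with constant time approximation algorithms for $K$-median and $K$-means clustering, Machine Learn 66 (2007), 243–257.

[3] A. Czumaj and C. Sohler, Sublinear-time approximation algorithms for clustering via random sampling, Random Struct Algorithms 30 (2007), 226–256.

[4] H. Esfandiari, V. Mirrokni, and P. Zhong, Streaming balanced clustering, arXiv:1910.00788, 2019.

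[5] P. D. Grünwald, M. F. Pérez-Ortiz, and Z. Mhammedi, Exponential stochastic inequality, arXiv:2304.14217, 2023.

[6] N. Guttmann-Beck and R. Hassin, Approximation algorithms for min-sum $p$-clustering, Discrete Appl Math 89 (1998), 125–142.

[7] W. Hoeffding, Probability inequalities for sums of bounded random variables, J Amer Statist Assoc 58 (1963), 13–30.

[8] L. Huang, S. H.-C. Jiang, and J. Lou, The power of uniform sampling for $k$-median, arXiv:2302.11339, 2023.

[9] Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn, and S. Zhou, A fixed parameter sublinear time approximation scheme for metric min-sum clustering, arXiv:2610.15148, 2026.

[10] N. Littlestone and M. K. Warmuth, Relating data compression and learnability, Technical report, University of California, Santa Cruz, 1986.

[11] N. Mishra, D. Oblinger, and L. Pitt, Sublinear time approximate clustering. In Proceedings of the 12th ACM-SIAM Symposium on Discrete Algorithms (SODA), 2001, pp. 439–447.

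[12] M. Prabhu, C. Schwiegelshohn, S. Shyam, and E. Waingarten, Coresets for capacitated clustering via dual concentration, arXiv:2611.09600, 2026.

[13] A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986, Chapters 7 and 19.

[14] T. Tokuyama and J. Nakano, Geometric algorithms for the minimum cost assignment problem, Random Struct Algorithms 6 (1995), 393–406.
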